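# Singular Learning Beyond Exact Rank: A Uniform Free-Energy Formula for Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular learning theory expands the Bayesian free energy of a model as $\lambda\log n-(m-1)\log\log n+O(1)$. For deep linear networks, $\lambda$ and $m$ are known functions of the *rank* of the target. The remainder, however, is not uniform. When the singular values of the target decay gradually, it can be of the same order as the leading term.

We resolve this uniformity problem for linear networks of every depth and width. Our closed-form expression for the free energy holds simultaneously for all bounded targets and all sample sizes $n\ge d$, where $d$ is the largest width. It requires no spectral gap, no lower bound on singular values, and no realizability. At depth $L$ its error is $O(Ld^2+Ld\log L)$, and an error of order $Ld^2$ is unavoidable over our class of priors. The learning coefficient is replaced by its integral across scales, and the multiplicity by a Vandermonde product of logarithmic *relative* gaps. We deduce a data-only approximation of the log marginal likelihood with error bounded independently of $n$, whereas the singular BIC can err by order $\log n$. The proof uses a comparison between Haar and Gaussian integrals and a count of Young tableaux.

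## 1 Introduction

Bayesian model comparison rests on the marginal likelihood, whose negative logarithm is the *free energy*. In regular models, Laplace's method approximates it by the Bayesian information criterion (BIC). Neural networks are not regular, and Watanabe (2009) showed that the BIC penalty must then be replaced by

$$\lambda\log n-(m-1)\log\log n+O(1). \tag{1.1}$$

The *learning coefficient* $\lambda$ and its *multiplicity* $m$ depend on the true distribution, and so does the remainder. This paper asks what should replace (1.1) when the sample size is given and the truth is arbitrary.

**Learning coefficients, rank & spectral decay.** Deep linear networks are the standard test case for this theory. The pair $(\lambda,m)$ was computed by Aoyagi and Watanabe (2005) for two layers, that is, for reduced-rank regression, and by Aoyagi (2024) for any depth. It depends on the target matrix only through its rank. Thus (1.1) treats a singular value of size $n^{-1/4}$ like one of size $1$, and it cannot distinguish a power-law spectrum from a flat one.

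The dependence on the unknown rank also makes (1.1) circular as a selection criterion. The singular BIC of Drton and Plummer (2017) removes the circularity, but its guarantee is again for a fixed truth. Targets at distance of order $n^{-1/2}$ from a singularity were studied in a special model by Watanabe and Amari (2003). To our knowledge, no expansion uniform in the target was known, even for reduced-rank regression. Appendix B reviews the literature.

**Our contributions.** We give such an expansion for all deep linear networks.

- Theorem 2 determines the free energy of every bounded target, including targets the network cannot represent. For equal widths $d$ and depth at most $e^d$, the error is a constant per parameter. This order is optimal over our class of priors.
- Theorem 3 approximates the log marginal likelihood of an *individual dataset* to the same accuracy, from one singular value decomposition. It also gives posterior concentration with no $\log n$ factor.
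- Theorem 4 determines the cumulative Bayes generalization error, uniformly over bounded realizable targets.

### 1.1 A Gaussian comparison for integrals over frames

We first isolate the analytic tool that makes the bounds uniform. A *frame* is a matrix with orthonormal columns. Under a monotonicity condition, the entries of a uniformly random frame can be integrated as though they were independent Gaussians, at a constant cost per entry.

**Theorem 1 (Gaussian Comparison).** *Let $1\le h\le m\le d$, and let $U\in\mathbb R^{m\times h}$ be a uniformly random frame. Suppose that $w_{j1}\ge\dots\ge w_{jh}\ge0$ for every $j\in[m]$. Then, for a universal constant $C$,*

$$e^{-Cd^2-8d\sum_{i\le h}w_{ii}}\;\le\;\mathbb E\exp\Big(-d\sum_{j,i}w_{ji}U_{ji}^2\Big)\cdot\prod_{j,i}(1+w_{ji})^{1/2}\;\le\; e^{Cd^2}.$$

The weights may span any number of orders of magnitude. The proof is in Appendix C.

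### 1.2 Overview of proof techniques and notation

We follow the singular values of the partial products through the network, recording each only up to a constant factor. Theorem 1 gives two-sided bounds on the probability of each transition. The exponent of a whole trajectory splits into a sum over scales, and each scale contributes an integer program that is solved greedily. Ties in the greedy choice produce many optimal trajectories, which we count exactly. A second application of Theorem 1 handles the part of the target beyond the rank of the network.

**Notation.** Singular values are listed in decreasing order and padded with zeros. We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. Minima and inequalities between vectors are coordinatewise. Constants in $O(\cdot)$ depend only on the parameter $\Lambda$ of Section 2, unless stated otherwise.

## 2 Problem Formulation

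Fix widths $d_0,\dots,d_L$, with $L\ge1$. Set

$$h:=\min_\ell d_\ell,\qquad d:=\max_\ell d_\ell,\qquad \Delta:=Ld^2+Ld\log L .$$

The parameter $\theta=(W_1,\dots,W_L)$, with $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, computes $W=W_L\cdots W_1$. Let $\varphi$ be a prior density, and let the target $M\in\mathbb R^{d_L\times d_0}$ have singular values $\sigma_j$. For real $n>0$, the *free energy* is

$$F(n,M):=-\log\int\exp\Big(-\frac n2\Big[\|W-M\|_F^2-\sum_{j>h}\sigma_j^2\Big]\Big)\varphi(\theta)\,d\theta .$$

By the Eckart–Young theorem, the bracket is the excess loss over the best network. Hence $F$ is nonnegative and nondecreasing in $n$.

**Assumptions.** Fix $\Lambda\ge2$. Let $\mathcal N_v$ be the density under which all weights are i.i.d. Gaussian with mean $0$ and variance $v/d$.

**Assumption 2.1 (Prior).** $\Lambda^{-Ld^2}\mathcal N_{1/\Lambda}\le\varphi\le\Lambda^{Ld^2}\mathcal N_{\Lambda}$.

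**Assumption 2.2 (Bounded Target).** $\|M\|_{\rm op}\le\Lambda$.

Comparing densities shows that Assumption 2.1 holds for every centered Gaussian with covariance between $I/(\Lambda d)$ and $\Lambda I/d$. It therefore survives a linear change of parameters whose norm and inverse norm are at most $\Lambda$, after $\Lambda$ is replaced by a fixed power of itself. Remark 3.2 treats compactly supported priors.

**The penalty.** The architecture enters through one integer sequence.

**Definition 2.1 (Width Sequence).** Delete one copy of $h$ from $d_0,\dots,d_L$, and call the remaining widths $a_1,\dots,a_L$. Merge the $L$ progressions $a_\ell,a_\ell+1,a_\ell+2,\dots$, keeping repetitions. Label the sorted list backwards from $h$:

$$g_h\le g_{h-1}\le\dots\le g_1\le g_0\le g_{-1}\le\cdots .$$

Define the *tied pairs* $\mathcal T:=\{(i,j)\in\mathbb Z\times[h]: i<j,\ g_i=g_j\}$, and

$$\lambda_r:=\frac12\Big[r(d_0+d_L-r)+\sum_{j=r+1}^h(g_j-j+1)\Big],\qquad 0\le r\le h .$$

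Each value occurs at most $L$ times in the list, so $|\mathcal T|\le hL$. For $j\in[h]$ we have $h\le g_j\le d+h-j$, and so $1\le g_j-j+1\le2d$.

**Definition 2.2 (Spectral Penalty).** Let $N:=n/d$. Set $\bar\sigma_j:=(\sigma_j^2+1/N)^{1/2}$ for $j\in[h]$, and $\bar\sigma_j:=1$ for $j\le0$. Define

$$
\begin{aligned}
\Phi(n,M):={}&\lambda_0\log N+\sum_{j=1}^h(\lambda_j-\lambda_{j-1})\log(1+N\sigma_j^2)&&\text{(scale term)}\\
&-\sum_{(i,j)\in\mathcal T}\log\Big(1+\Big|\log\frac{\bar\sigma_i}{\bar\sigma_j}\Big|\Big)&&\text{(multiplicity term)}\\
&+\frac12\sum_{1\le i\le h<j}\log\Big(1-\frac{\sigma_j^2}{\bar\sigma_i^2}\Big).&&\text{(truncation term)}
\end{aligned}
$$

Differentiating term by term in $\log n$ gives

$$|\Phi(n,M)-\Phi(n',M)|\le O(d^2+dL)\,|\log(n/n')|. \tag{2.1}$$

**Understanding Definition 2.2.** Let $r_u:=\#\{j\in[h]:\sigma_j^2>e^{-u}\}$ be the rank visible at resolution $u$. For $n\ge d$, the scale term equals

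$$\int_0^{\log N}\lambda_{r_u}\,du+O(d^2).$$

Each scale is thus charged the learning coefficient of the rank visible at that scale. The other two terms involve only ratios of singular values. The truncation term vanishes when $\operatorname{rank}M\le h$.

## 3 Main Results

### 3.1 A uniform formula for the free energy

**Theorem 2 (Main Free-Energy Bound).** *Under Assumptions 2.1 and 2.2, for every architecture and every $n\ge d$,*

$$|F(n,M)-\Phi(n,M)|\le C_\Lambda\,(Ld^2+Ld\log L),$$

*where $C_\Lambda$ depends only on $\Lambda$.*

Theorem 2 is proved in Section 4. To compare it with (1.1), fix $M$ of rank $r\le h$ and let $n\to\infty$. We recover (1.1) with

$$\lambda=\lambda_r,\qquad m=1+\#\{(i,j)\in\mathcal T:i\le r<j\}.$$

These are the invariants computed by Aoyagi (2024). The new content of Theorem 2 is the dependence on the whole spectrum and the uniform remainder.

**Remark 3.1 (The remainder is sharp).** Take all widths equal to $d$, and $M=0$. The free energy under $\mathcal N_2$ at sample size $n$ equals the free energy under $\mathcal N_1$ at $2^Ln$. Since $F/\log n\to\lambda_0\ge d^2/4$, the supremum over $n$ of the difference between the two free energies is at least $(Ld^2/4)\log2$. So no single formula can serve both priors with error $o(Ld^2)$.

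**Remark 3.2 (Compact support).** The lower bound in Assumption 2.1 is needed only on a ball $\|\theta\|^2\le C\Delta/d$, with $C$ depending on $\Lambda$. To see this, take $v=1/\Lambda$ and note that $\mathcal N_v\le2^{Ld^2/2}e^{-d\|\theta\|^2/(4v)}\mathcal N_{2v}$. By Theorem 2, the free energies under $\mathcal N_v$ and $\mathcal N_{2v}$ differ by $O(\Delta)$. For large $C$, the complement of the ball therefore carries at most half of the integral under $\mathcal N_v$.

### 3.2 The marginal likelihood of an arbitrary dataset

Given $X\in\mathbb R^{d_0\times n}$ and $Y\in\mathbb R^{d_L\times n}$, let $\mathcal L(\theta)$ be the log-likelihood of the model $Y=WX+\Xi$, where $\Xi$ has i.i.d. standard Gaussian entries. Set

$$\hat{\mathcal L}:=\max_\theta\mathcal L(\theta),\qquad\hat\Sigma:=XX^\top/n,\qquad\hat M:=YX^\top\hat\Sigma^{-1/2}/n .$$

**Theorem 3.** *Let Assumption 2.1 hold and let $n\ge2d$. Consider any dataset with $\Lambda^{-1}I\preceq\hat\Sigma\preceq\Lambda I$ and $\|\hat M\|_{\rm op}\le\Lambda$.*

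*(a) The log marginal likelihood satisfies*

$$\log\int e^{\mathcal L(\theta)}\varphi(\theta)\,d\theta=\hat{\mathcal L}-\Phi(n,\hat M)+O(\Delta).$$

*(b) For some $C$ depending only on $\Lambda$ and every $u\ge0$, the posterior probability of $\{\hat{\mathcal L}-\mathcal L(\theta)\ge C\Delta+2u\}$ is at most $e^{-u}$.*

The statement is deterministic. It refers to no true distribution, so no true rank has to be estimated.

### 3.3 Learning curves

Let $x_i$ and $\xi_i$ be independent standard Gaussian vectors, and let $y_i=Mx_i+\xi_i$. The *Bayes generalization error* $\mathcal G_i$ is the expected Kullback–Leibler divergence from the true law of $y$ given $x$ to the posterior predictive law after $i$ samples.

**Theorem 4.** *Under Assumptions 2.1 and 2.2, if $\operatorname{rank}M\le h$ and $n\ge4d$, then*

$$\sum_{i=0}^{n-1}\mathcal G_i=\Phi(n,M)+O(\Delta).$$

Theorems 3 and 4 are proved in Appendix F.

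### 3.4 Illustrative examples

**Example 1: A small singular network.** For widths $(2,2,2)$ we have $g_2=g_1=2<g_0$ and $(\lambda_0,\lambda_1,\lambda_2)=(3/2,2,2)$. Hence

$$F=\tfrac32\log n+\tfrac12\log(1+n\sigma_1^2)-\log\big(1+\log(\bar\sigma_1/\bar\sigma_2)\big)+O(1).$$

The $\log\log n$ term of the classical theory at rank one comes from the relative gap between $\bar\sigma_1$ and $\bar\sigma_2$.

**Example 2: The singular BIC is not uniformly accurate.** Take widths $(d,d,d)$ with $d$ even and fixed, so that $\lambda_0=3d^2/8$ and $\lambda_d=d^2/2$. Consider data with $\hat\Sigma=I$ and $\hat M=n^{-1/4}I$. By Theorem 3, the correct penalty is $(7d^2/16+o(1))\log n$.

Let $\hat{\mathcal L}_i$ be the maximal log-likelihood at hidden width $i$. Let $(\lambda_{ij},m_{ij})$ be the invariants of that model at true rank $j$. The singular BIC is $\log p_i$, where the $p_i>0$ solve

$$p_i=\frac{\sum_{j\le i}p_j\,e^{\hat{\mathcal L}_i}n^{-\lambda_{ij}}(\log n)^{m_{ij}-1}}{\sum_{j\le i}p_j}.$$

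The right side is a weighted average, so $\log p_i=\hat{\mathcal L}_i+O_d(\log n)$. Since $\hat{\mathcal L}_d-\hat{\mathcal L}_j\ge\sqrt n/2$ for $j<d$, only the term $j=d$ matters when $i=d$. The resulting penalty is $(d^2/2+o(1))\log n$, which is too large by $(d^2/16+o(1))\log n$.

**Example 3: Power laws favor depth.** Let all widths equal $d$, let $\sigma_j=j^{-\alpha}$ for a fixed $\alpha>0$, and let $n\ge d^{1+2\alpha}$. The target has full rank, so (1.1) has $\lambda=d^2/2$ and $m=1$ at every depth. On the other hand, $2(\lambda_j-\lambda_{j-1})=d-j-\lfloor(d-j)/L\rfloor$, and Theorem 2 gives

$$F=\frac{d^2}2\log\frac nd-\frac\alpha2\Big(1-\frac1L\Big)d^2\log d+O_{\alpha,\Lambda}(\Delta).$$

For fixed $L\ge2$ and large $d$, the deep network has smaller free energy than the shallow one by order $d^2\log d$.

**Example 4: A near tie at the bottleneck.** Take widths $(2,1,2)$ and $M=\operatorname{diag}(1,1-\eta)$ with $\eta\in[0,1]$. Then $F=\frac32\log n+\frac12\log(\eta+1/n)+O(1)$. This covers the passage from a unique best approximation to a circle of them.

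## 4 Proof of the Main Theorem – Theorem 2

### 4.1 Reformulation as a chain of singular values

We begin with three reductions.

1. Replace $(W_1,M,n)$ by $(W_1/\Lambda,M/\Lambda,\Lambda^2n)$, and the prior by its image. This preserves $F$ and changes $\Phi$ by $O(d^2+dL)$. After enlarging $\Lambda$, we may assume $\|M\|_{\rm op}\le1$.
2. By Assumption 2.1, it suffices to treat $\varphi=\mathcal N_v$ with $v\in\{1/\Lambda,\Lambda\}$. By rotation invariance, we may then take $M$ diagonal with entries $\sigma_j$.
3. Both $F$ and $\Phi$ are unchanged by transposing the network and the target. So we may assume that $d_{\ell_*}=h$ for some $\ell_*<L$.

From now on, a *Gaussian layer* is a matrix with i.i.d. centered Gaussian entries of variance $v/d$.

**Lemma 4.1 (Unfolding).** *There is an ordering of $a_1,\dots,a_L$ with $a_L=d_L$, and there are random vectors $s^0=(1,\dots,1),s^1,\dots,s^{L-1}\in(0,\infty)^h$, with the following properties.*

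*(a) Given $s^0,\dots,s^{\ell-1}$, the vector $s^\ell$ has the law of the singular values of $G\operatorname{diag}(s^{\ell-1})$, where $G$ is an $a_\ell\times h$ Gaussian layer.*

*(b) $W$ has the law of $G\operatorname{diag}(s^{L-1})\,OV^\top$. Here $G$ is a $d_L\times h$ Gaussian layer, $O$ is Haar orthogonal, $V$ is a uniform $d_0\times h$ frame, and the four factors are independent.*

*Proof.* Let $B=W_{\ell_*}\cdots W_1$, with $B=I_h$ if $\ell_*=0$. Starting from $I_h$, multiply on the left successively by $W_{\ell_*}^\top,\dots,W_1^\top$ to reach $B^\top$. Replace this matrix by $(BB^\top)^{1/2}$, which has the same singular values. Continue with $W_{\ell_*+1},\dots,W_{L-1}$, and call the result $H$.

Let $s^\ell$ be the singular values after the $\ell$-th multiplication. Each step uses a fresh Gaussian layer with at least $h$ rows. Rotation invariance gives (a).

Next, $W=W_LHV_0^\top$ for the frame $V_0=B^\top(BB^\top)^{-1/2}$. Take a thin SVD of $H$ and absorb its left factor into $W_L$. This gives $W=G\operatorname{diag}(s^{L-1})V_1^\top$, where $V_1$ is a frame and $G$ is independent of $(s^{L-1},V_1)$. An independent Haar rotation on the right preserves the law of $W$, and makes $V_1$ uniform and independent of the other factors. Finally, a uniform frame has the law of $VO^\top$. ∎

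For $X\in\mathbb R^{d_L\times h}$ and a frame $V$, define

$$Z^\circ(X):=\mathbb E\exp\Big(-\frac n2\|G\operatorname{diag}(s^{L-1})O-X\|_F^2\Big),\qquad \mathcal D(V):=\sum_{j\le h}\sigma_j^2-\|MV\|_F^2 .$$

By Lemma 4.1 and the Pythagorean theorem,

$$e^{-F(n,M)}=\mathbb E_V\big[e^{-n\mathcal D(V)/2}\,Z^\circ(MV)\big]. \tag{4.1}$$

### 4.2 Transition estimates for one layer

Let $\mathcal K$ be the set of nondecreasing vectors in $\mathbb Z^h$. The *scale vector* of $s_1\ge\dots\ge s_h>0$ is $(\lfloor\log(1/s_i)\rfloor)_i\in\mathcal K$. For $k,k'\in\mathcal K$, define

$$J_a(k,k'):=\sum_i(a-i+1)(k_i'-k_i)+\sum_{i<j}(k_i'-k_j)_++2d\sum_i(k_i-k_i')_+ .$$

Set $T:=\lfloor\frac12\log N\rfloor\ge0$. If $X$ has singular values $x_i\le1$, its *capped scale vector* is given by $z_i:=\lfloor\log(1/x_i)\rfloor\wedge T$, with $z_i=T$ when $x_i=0$.

**Proposition 4.1 (One Layer).** *Let $h\le a\le d$, let $G$ be an $a\times h$ Gaussian layer, and let $s$ have scale vector $k$.*

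*(a) For $k'\in\mathcal K$, the singular values of $G\operatorname{diag}(s)$ have scale vector $k'$ with probability at most $e^{-J_a(k,k')+O(d^2)}$.*

*(b) If $X\in\mathbb R^{a\times h}$ has $\|X\|_{\rm op}\le1$ and capped scale vector $z$, then*

$$\mathbb E_{G,O}\,e^{-\frac n2\|G\operatorname{diag}(s)O-X\|_F^2}\le\exp\Big(-J_a(k\wedge T,z)-\sum_i(a+h-2i+1)(T-z_i)+O(d^2)\Big).$$

*The matching lower bounds, with error $-O(d^2)$, hold in (a) when $k\le k'$ and in (b) when $k\wedge T\le z$.*

The proof is in Appendix D.

### 4.3 Summing over chains

Fix $z\in\mathcal K$ with $0\le z\le T$, and put $z_i:=0$ for $i\le0$. A *chain* is a tuple $\mathbf k=(k^1,\dots,k^{L-1})\in\mathcal K^{L-1}$. With $k^0:=0$, its energy is

$$\mathcal E(\mathbf k):=\sum_{\ell=1}^{L-1}J_{a_\ell}(k^{\ell-1},k^\ell)+J_{a_L}(k^{L-1}\wedge T,z).$$

**Proposition 4.2 (Sum over Chains).** *Define*

$$\mathcal E_*:=\sum_{j=1}^h(g_j-j+1)z_j,\qquad Q(z):=\prod_{(i,j)\in\mathcal T}\Big(1+\frac{z_j-z_i}{j-i}\Big).$$

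*(a) The minimum energy is $\mathcal E_*$. Exactly $Q(z)$ chains attain it, and each of them satisfies $0\le k^1\le\dots\le k^{L-1}\le z$.*

*(b) $\sum_{\mathbf k}e^{-\mathcal E(\mathbf k)}\le Q(z)\,e^{-\mathcal E_*+O(hL\log(2hL))}$.*

The proof is in Appendix E.

### 4.4 Concluding the proof

**Step 1: Evaluating $Z^\circ$.** Let $\|X\|_{\rm op}\le1$, with singular values $x$ and capped scale vector $z$. Split the expectation $Z^\circ(X)$ according to the scale vectors of $s^1,\dots,s^{L-1}$. The bounds of Proposition 4.1 depend on $s$ only through its scale vector, so they multiply along a chain.

For an upper bound, sum over all chains. For a lower bound, keep only the chains of minimum energy, to which the lower bounds of Proposition 4.1 apply. Since $hL\log(2hL)=O(\Delta)$, Proposition 4.2 yields

$$-\log Z^\circ(X)=\mathcal E_*-\log Q(z)+\sum_j(d_L+h-2j+1)(T-z_j)+O(\Delta).$$

Define $\bar x_j$ from $x$ as in Definition 2.2. Then $z_j=\log(1/\bar x_j)+O(1)$. Dropping the denominators $j-i\le L$ changes $\log Q$ by at most $hL\log L$. Hence $-\log Z^\circ(X)=\Psi(x)+O(\Delta)$, where

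$$\Psi(x):=\sum_{j=1}^h\Big[(g_j-j+1)\log\frac1{\bar x_j}+\frac{d_L+h-2j+1}2\log(N\bar x_j^2)\Big]-\sum_{(i,j)\in\mathcal T}\log\Big(1+\Big|\log\frac{\bar x_i}{\bar x_j}\Big|\Big).$$

**Step 2: Replacing the spectrum of $MV$ by that of $M$.** Let $x$ be the singular values of $MV$. Then $D_j:=\sigma_j^2-x_j^2\ge0$ and $\sum_{j\le h}D_j=\mathcal D(V)$. Moreover,

$$1\le\bar\sigma_j^2/\bar x_j^2\le1+ND_j .$$

The function $\Psi$ is $K$-Lipschitz in each $\log\bar x_j$, where $K:=2d+L$. For $\eta\in(0,1]$ and $y\ge0$ we have $\log(1+y)\le\eta y+\log(1/\eta)$. Taking $\eta=d/(2K)$ gives

$$|\Psi(x)-\Psi(\sigma)|\le\frac K2\sum_j\log(1+ND_j)\le\frac n4\mathcal D(V)+O(\Delta).$$

Substituting into (4.1),

$$e^{-O(\Delta)}\,\mathbb E\,e^{-3n\mathcal D(V)/4}\le e^{\Psi(\sigma)-F(n,M)}\le e^{O(\Delta)}\,\mathbb E\,e^{-n\mathcal D(V)/4}. \tag{4.2}$$

**Step 3: Integrating over the frame.** Let $V_{\rm top}$ consist of the first $h$ rows of $V$, and $V_{\rm bot}$ of the rest. Take the polar decomposition $V_{\rm top}=PR$, with $P\succ0$ and $R$ orthogonal. Set $Y:=V_{\rm bot}R^\top$, with rows indexed by $h<j\le d_0$.

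The matrix $VR^\top$ is a frame with blocks $P$ and $Y$, so $P^2=I-Y^\top Y$. Since $M$ is diagonal,

$$\mathcal D(V)=\sum_{i\le h<j\le d_0}(\sigma_i^2-\sigma_j^2)\,Y_{ji}^2 .$$

We claim that $Y$ has the law of $V_{\rm bot}$. Left-multiplying $V_{\rm top}$ by an orthogonal matrix $R'$ preserves the law of $V$ and sends $Y$ to $YR'^\top$. So the laws of both $Y$ and $V_{\rm bot}$ are invariant under right rotations. For an independent Haar matrix $R'$, it follows that

$$Y\overset{\rm law}=YR'=V_{\rm bot}(R^\top R')\overset{\rm law}=V_{\rm bot}.$$

Let $c\in\{1/4,3/4\}$. Apply Theorem 1 with $w_{ji}=cN(\sigma_i^2-\sigma_j^2)$ for $j>h$, and $w_{ji}=0$ for $j\le h$. These weights are nonincreasing in $i$, and $w_{ii}=0$. Thus (4.2) becomes

$$F(n,M)=\Psi(\sigma)+\frac12\sum_{i\le h<j\le d_0}\log\big(1+N(\sigma_i^2-\sigma_j^2)\big)+O(\Delta).$$

The main terms sum to $\Phi(n,M)$, by the identities

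$$1+N(\sigma_i^2-\sigma_j^2)=N\bar\sigma_i^2\Big(1-\frac{\sigma_j^2}{\bar\sigma_i^2}\Big),\qquad N\bar\sigma_j^2=1+N\sigma_j^2,$$

$$2(\lambda_j-\lambda_{j-1})=(d_0+d_L-2j+1)-(g_j-j+1).$$

This proves Theorem 2. ∎

## 5 Conclusion

Up to a remainder that depends on neither the target nor the sample size, the free energy of a deep linear network is an explicit function of the target's singular values. Our results concern the global free energy under Gaussian noise of known variance, and they control the generalization error only cumulatively. Uniform formulas for local free energies, and for networks with nonlinear activations, remain open.

---

# Supplementary Materials

## A Organization of the Appendix

Appendix B discusses related work. Appendix C proves Theorem 1. Appendices D and E prove Propositions 4.1 and 4.2, respectively. Appendix F derives Theorems 3 and 4 from Theorem 2.

## B Detailed Related Work

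**Learning coefficients of linear networks.** Aoyagi and Watanabe (2005) and Aoyagi (2024) proceed by resolution of singularities. Pepin Lehalleur and Rimányi (2024) identify the learning coefficient with half the codimension of a fiber of the multiplication map. They compute that codimension by a quadratic integer program, and the minimization at a single scale in Appendix E is a form of their program. The preprint arXiv:2612.21638 treats two layers by stratifying arcs by Smith normal form, an algebraic counterpart of our scale vectors. All of these results are indexed by an exact rank.

**Information criteria and finite resolution.** The singular BIC (Drton and Plummer, 2017) and WBIC (Watanabe, 2013) apply to many more models than our formula does, with guarantees for a fixed truth. Nagayasu and Watanabe (2022) treat a fixed truth with several best approximations. Lau et al. (2025) estimate learning coefficients numerically, with deep linear networks as a benchmark. Chen and Murfet (2025) argue, for sequence models, that such estimates reflect a truncated version of the data distribution. Our scale term makes the role of the visible rank exact for the global free energy of linear networks.

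**Products of random matrices.** Hanin and Zlokapa (2023) compute the evidence of noiseless, scalar-output linear networks through Meijer $G$-functions. Bassetti et al. (2024) give Wishart-mixture representations for several outputs. For complex Gaussian products the singular values have a determinantal density (Akemann et al., 2013). Lemma 4.1 is an instance of the reordering principle of Ipsen and Kieburg (2014). Over the $p$-adic numbers, the analogue of our chain is a Hall–Littlewood process (Van Peski, 2021).

**Spectral estimates.** Graczyk and Sawyer (2023) prove two-sided bounds for orthogonal spherical integrals, with constants depending on the dimension. Theorem 1 supplies the explicit $e^{O(d^2)}$ constants that we need. Sorting singular values into groups of comparable size, so that only relative gaps matter, is also the device by which Simchowitz et al. (2023) bound perturbations of the truncated SVD.

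## C Proof of the Gaussian Comparison (Theorem 1)

Write $q(A):=\sum_{j,i}w_{ji}A_{ji}^2$.

**Claim C.1.** *If $R\in\mathbb R^{h\times h}$ is upper triangular, then $q(AR)\le\|R\|_{\rm op}^2\,q(A)$.*

*Proof.* With $w_{j,h+1}:=0$, we have

$$q(A)=\sum_{j}\sum_{c=1}^h(w_{jc}-w_{j,c+1})\sum_{i\le c}A_{ji}^2,$$

and all coefficients are nonnegative. The first $c$ entries of row $j$ of $AR$ equal $(A_{j1},\dots,A_{jc})$ times the leading $c\times c$ block of $R$. That block has norm at most $\|R\|_{\rm op}$. ∎

Let $G\in\mathbb R^{m\times h}$ have i.i.d. centered Gaussian entries of variance $1/d$. We use two standard facts.

- In the QR decomposition $G=UR$, the frame $U$ is uniform and independent of $R$ (Muirhead, 1982).
- $\mathbb E\|G\|_{\rm op}\le(\sqrt m+\sqrt h)/\sqrt d\le2$ (Halko et al., 2011, Proposition 10.1).

**Upper bound.** The event $\|R\|_{\rm op}\le4$ has probability at least $1/2$ and is independent of $U$. On this event, Claim C.1 gives $q(G)\le16q(U)$. Hence

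$$\tfrac12\,\mathbb E\,e^{-dq(U)}\le\mathbb E\,e^{-dq(G)/16}=\prod_{j,i}(1+w_{ji}/8)^{-1/2}\le8^{mh/2}\prod_{j,i}(1+w_{ji})^{-1/2}.$$

**Lower bound.** Let $E$ consist of the first $h$ columns of $I_m$, so that $q(E)=\sum_iw_{ii}$. Suppose that $G=E+A$ with $\|A\|_{\rm op}\le1/2$. Then $\|R^{-1}\|_{\rm op}\le2$ and $\|G\|_F^2\le9h/4$. Claim C.1 gives

$$q(U)=q(GR^{-1})\le4q(G)\le8q(E)+8q(A).$$

Restrict the Gaussian integral to this event, and insert the factor $e^{-32d\|A\|_F^2}\le1$:

$$\mathbb E\,e^{-dq(U)}\ge e^{-8dq(E)-9dh/8}\Big(\frac d{2\pi}\Big)^{mh/2}\int_{\|A\|_{\rm op}\le1/2}e^{-8dq(A)-32d\|A\|_F^2}\,dA .$$

The integrand is proportional to the density of independent centered Gaussians with variances $1/(d(64+16w_{ji}))\le1/(64d)$. Raising all variances to $1/(64d)$ can only increase $\mathbb E\|A\|_{\rm op}$, by Jensen's inequality. So $\mathbb E\|A\|_{\rm op}\le1/4$, and the constraint retains at least half of the mass. Therefore

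$$\mathbb E\,e^{-dq(U)}\ge\tfrac12\,e^{-8dq(E)-9dh/8}\prod_{j,i}(64+16w_{ji})^{-1/2},$$

which implies the claimed bound. ∎

## D Proof of the Transition Estimates (Proposition 4.1)

### D.1 Two preliminary estimates

For nonincreasing vectors $s>0$ and $x\ge0$, and a Haar orthogonal $U\in\mathbb R^{h\times h}$, define

$$I_c(s,x):=\mathbb E\exp\Big(-cd\sum_{j,i}U_{ji}^2\,x_i^2/s_j^2\Big).$$

**Lemma D.1.** *Let $k,k'\in\mathcal K$. Suppose that $\log(1/s_i)=k_i+O(1)$, $\log(1/x_i)=k_i'+O(1)$ and $|\log c|=O(1)$. Then*

$$\log I_c(s,x)\le-\sum_{i<j}(k_j-k_i')_+-2d\sum_i(k_i-k_i')_++O(d^2).$$

*The matching lower bound holds when $k\le k'$.*

*Proof.* The weights $w_{ji}=cx_i^2/s_j^2$ are nonincreasing in $i$, and

$$\tfrac12\log(1+w_{ji})=(k_j-k_i')_++O(1).$$

If $k\le k'$, then $(k_j-k_i')_+=0$ for $j\le i$, and $w_{ii}=O(1)$. Theorem 1 then gives the lower bound.

For the upper bound, note that the matrix $(U_{ji}^2)$ is doubly stochastic. Birkhoff's theorem and the rearrangement inequality give $q(U)\ge\sum_iw_{ii}$, with $q$ as in Appendix C. Hence

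$$I_c(s,x)\le e^{-\frac d2\sum_iw_{ii}}\;\mathbb E\,e^{-dq(U)/2}.$$

Since $w_{ii}=e^{2(k_i-k_i')+O(1)}$, we have $w_{ii}/2\ge2(k_i-k_i')_+-O(1)$. Apply Theorem 1 to the remaining expectation, and discard the factors with $j\le i$, which are at most one. ∎

**Lemma D.2.** *Let $h\le a\le d$ and $k'\in\mathcal K$. The set of $a\times h$ matrices whose singular values have scale vector $k'$ has Lebesgue measure*

$$d^{-ah/2}\exp\Big(-\sum_i(a+h-2i+1)k_i'+O(d^2)\Big).$$

*Proof.* The image of Lebesgue measure on the ordered singular values has density (Muirhead, 1982)

$$2^{-h}\prod_{i=1}^h\omega_{a-i+1}\,\omega_i\cdot\prod_ix_i^{a-h}\prod_{i<j}(x_i^2-x_j^2),\qquad\omega_m:=\frac{2\pi^{m/2}}{\Gamma(m/2)} .$$

By Stirling's formula, $\omega_m=e^{O(d)}d^{-m/2}$ for $m\in[d]$. The constant in front is therefore $e^{O(d^2)}d^{-ah/2}$. In the variables $u_i=\log(1/x_i)$, the rest of the density is

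$$\exp\Big(-\sum_i(a+h-2i+1)u_i\Big)\prod_{i<j}\big(1-e^{-2(u_j-u_i)}\big).$$

We integrate over increasing vectors $u\in k'+[0,1)^h$. Bounding the product by one gives the upper estimate.

For the lower estimate, restrict to $u_i-k_i'\in[(i-1)/h,(i-\frac12)/h]$. This box has volume $(2h)^{-h}$. On it, $u_j-u_i\ge(j-i)/(2h)$ for $i<j$, so the product is at least

$$\prod_{i<j}\frac{j-i}{2h}\ge2^{-h^2}\Big(\frac{h!}{h^h}\Big)^h\ge(2e)^{-h^2}.\qquad∎$$

We also need a second expression for $J_a$. Using $(k_i'-k_j)_+=(k_j-k_i')_++k_i'-k_j$, we get

$$J_a(k,k')=\sum_i(a+h-2i+1)k_i'-a\sum_ik_i+\sum_{i<j}(k_j-k_i')_++2d\sum_i(k_i-k_i')_+ . \tag{D.1}$$

### D.2 Proof of part (a)

Multiplying $G\operatorname{diag}(s)$ on the right by an independent Haar matrix $O$ preserves its singular values. Given $O$, the rows of the product are independent centered Gaussians with covariance $(v/d)\,O^\top\operatorname{diag}(s)^2O$. After averaging over $O$, its density at a matrix with singular values $x$ is

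$$\Big(\frac d{2\pi v}\Big)^{ah/2}\prod_is_i^{-a}\cdot I_{1/(2v)}(s,x).$$

Integrate this over the set in Lemma D.2, using Lemma D.1 and $\prod_is_i^{-a}=e^{a\sum_ik_i+O(d^2)}$. The powers of $d$ cancel. By (D.1), the remaining exponent is $-J_a(k,k')+O(d^2)$. This gives the upper bound, and also the lower bound when $k\le k'$. ∎

### D.3 Proof of part (b)

Put $\tilde s_i^2:=vs_i^2+1/N$. A centered Gaussian vector $w$ with covariance $\Sigma$ satisfies

$$\mathbb E\,e^{-\frac n2\|w-y\|^2}=\det(I+n\Sigma)^{-1/2}\exp\Big(-\tfrac12y^\top(\Sigma+I/n)^{-1}y\Big).$$

Apply this to each row, recall that $n=dN$, and average over $O$. The expectation in part (b) equals

$$\prod_i(N\tilde s_i^2)^{-a/2}\cdot I_{1/2}(\tilde s,x).$$

Since $N\tilde s_j^2\ge1$, replacing $x_i^2$ by $\bar x_i^2=x_i^2+1/N$ changes $\log I_{1/2}$ by at most $dh/2$. Moreover,

$$\log(1/\tilde s_i)=k_i\wedge T+O(1),\qquad\log(1/\bar x_i)=z_i+O(1).$$

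So Lemma D.1 applies with the pair $(k\wedge T,z)$. The logarithm of the prefactor is $-ahT+a\sum_i(k_i\wedge T)+O(d^2)$. Both bounds now follow from (D.1) and the identity $\sum_i(a+h-2i+1)=ah$. ∎

## E Counting Chains (Proposition 4.2)

### E.1 Decomposing the energy by level

For $k\in\mathcal K$ and a *level* $t\in\mathbb Z$, let $\rho_k(t):=\#\{i\in[h]:k_i<t\}$. Then $k_i<t$ if and only if $i\le\rho_k(t)$. The map $k\mapsto\rho_k$ is a bijection onto the nondecreasing integer functions that rise from $0$ to $h$.

Write $\rho=\rho_k(t)$, $\rho'=\rho_{k'}(t)$ and $\delta=\rho-\rho'$. Counting levels gives

$$\sum_i(a-i+1)(k_i'-k_i)=\sum_t\Big[a\delta+\binom{\rho'}2-\binom\rho2\Big],$$

$$\sum_{i<j}(k_i'-k_j)_+=\sum_t\binom{\delta_+}2,\qquad\sum_i(k_i-k_i')_+=\sum_t(-\delta)_+ .$$

For instance, $(k_i'-k_j)_+$ counts the levels at which $\rho'<i$ and $j\le\rho$. Adding the three identities, the last with weight $2d$, gives

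$$J_a(k,k')=\sum_t\Big[\psi_a(\delta)+\binom{\rho'}2-\binom\rho2\Big],\qquad\psi_a(\delta):=\begin{cases}\sum_{u=0}^{\delta-1}(a+u),&\delta\ge0,\\(2d-a)|\delta|,&\delta<0.\end{cases}$$

Given a chain, put $\rho_\ell:=\rho_{k^\ell}$ for $0\le\ell<L$, and $r(t):=\rho_z(t)$. The last term of $\mathcal E$ needs separate treatment. For $t\le T$ we have $\rho_{k^{L-1}\wedge T}(t)=\rho_{L-1}(t)$. For $t>T$ both of its ranks equal $h$, so it contributes nothing. Accordingly, define

$$\rho_L(t):=\begin{cases}r(t),&t\le T,\\\rho_{L-1}(t),&t>T,\end{cases}\qquad\delta_\ell(t):=\rho_{\ell-1}(t)-\rho_\ell(t).$$

The binomial coefficients telescope across layers. Hence $\mathcal E=\sum_t\mathcal E_t$, where

$$\mathcal E_t=\sum_{\ell=1}^L\psi_{a_\ell}(\delta_\ell(t))+\binom{\rho_L(t)}2-\binom{\rho_0(t)}2\in\mathbb Z .$$

### E.2 Minimizing at one level

Suppose first that $t\le0$. Then $\rho_0(t)=\rho_L(t)=0$. So $\mathcal E_t\ge0$, with equality exactly when every $\rho_\ell(t)$ is $0$.

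Now let $t\ge1$ and $r=\rho_L(t)$. Then $\rho_0(t)=h$ and $\sum_\ell\delta_\ell=h-r$. A nonnegative $\delta_\ell$ selects the first $\delta_\ell$ entries of the progression $a_\ell,a_\ell+1,\dots$, and $\psi_{a_\ell}(\delta_\ell)$ is their sum. At least $h-r$ entries are selected in total. All entries are positive, and a negative $\delta_\ell$ has positive cost. Thus $\sum_\ell\psi_{a_\ell}(\delta_\ell)\ge g_h+\dots+g_{r+1}$, and

$$\mathcal E_t\ge\sum_{j=r+1}^h(g_j-j+1). \tag{E.1}$$

Equality holds exactly when all $\delta_\ell\ge0$ and the selected entries are $h-r$ smallest entries of the merged list. In particular, for $t>T$ we have $\mathcal E_t\ge0$, with equality exactly when every $\rho_\ell(t)$ is $h$.

Call a level $t\in[T]$ *tight* if equality holds in (E.1). Call any other level *tight* if $\mathcal E_t=0$. For $j\in[h]$, the inequality $j>r(t)$ holds at exactly $z_j$ levels of $[T]$. So these minimum values sum to $\mathcal E_*$. By integrality,

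$$\mathcal E(\mathbf k)\ge\mathcal E_*+\#\{\text{non-tight levels of }\mathbf k\}, \tag{E.2}$$

and a chain all of whose levels are tight has energy exactly $\mathcal E_*$.

### E.3 Tight chains are tuples of tableaux

Suppose that all levels are tight. Then $0\le k^\ell\le T$ and every $\delta_\ell(t)$ is nonnegative. Hence $0\le k^1\le\dots\le k^{L-1}\le z$.

Such a chain amounts to choosing a minimizer $(\delta_\ell(t))_\ell$ at each $t\in[T]$, subject to each $\rho_\ell$ being nondecreasing. Equivalently,

$$\delta_1(t)+\dots+\delta_\ell(t)\ \text{ is nonincreasing in }t,\text{ for every }\ell. \tag{E.3}$$

For an integer $b$, define the alphabet $\mathcal A_b:=\{\ell\in[L]:a_\ell\le b\}$ and the block $\mathcal B_b:=\{j\le h:g_j=b\}$. The block is an interval of integers, possibly containing nonpositive indices, and $|\mathcal B_b|=|\mathcal A_b|$.

If $r(t)=h$, the only minimizer is zero. Otherwise, let $b(t):=g_{r(t)+1}$, which is nonincreasing in $t$. A minimizer takes every entry below $b(t)$, and the required number of entries equal to $b(t)$. So the minimizers are exactly the vectors

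$$\delta_\ell(t)=(b(t)-a_\ell)_++\mathbf 1\{\ell\in A_t\},\qquad A_t\subseteq\mathcal A_{b(t)},\quad|A_t|=\#\{j\in\mathcal B_{b(t)}:j>r(t)\}.$$

We check (E.3) between consecutive levels.

- If $r(t+1)=h$, it is automatic.
- If $b(t+1)<b(t)$, then $\delta_\ell(t+1)\le(b(t+1)+1-a_\ell)_+\le\delta_\ell(t)$ for each $\ell$, so it is again automatic.
- If $b(t+1)=b(t)$, it says that $|A_{t+1}\cap[\ell]|\le|A_t\cap[\ell]|$ for all $\ell$. Write $A_t$ and $A_{t+1}$ as adjacent, strictly increasing columns. The condition then says exactly that the rows are weakly increasing.

Thus, for each $b$, the sets $A_t$ with $b(t)=b$ are the columns of an arbitrary semistandard Young tableau of a fixed shape over $\mathcal A_b$. The choices for different $b$ are independent.

Index the rows of this tableau by $j\in\mathcal B_b$, with the largest $j$ on top, allowing empty rows. Row $j$ has one box for each $t$ with $b(t)=b$ and $r(t)<j$. For $i<j$ in $\mathcal B_b$, the condition $i\le r(t)<j$ already forces $b(t)=b$. So the lengths of rows $j$ and $i$ differ by

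$$\#\{t\in[T]:i\le r(t)<j\}=z_j-z_i .$$

Weyl's dimension formula (Fulton, 1997) states that the number of semistandard tableaux of shape $\mu_1\ge\dots\ge\mu_m\ge0$ over $m$ letters is

$$\prod_{\alpha<\beta}\Big(1+\frac{\mu_\alpha-\mu_\beta}{\beta-\alpha}\Big).$$

Pairs with $j\le0$ contribute a factor of one. Multiplying over $b$ therefore gives exactly $Q(z)$ tight chains. Together with (E.2), this proves part (a).

### E.4 Chains with non-tight levels

Consider a chain with exactly $u$ non-tight levels. Keep only the tight levels in $[T]$, and renumber them $1,\dots,T'$. The retained values of the functions $\rho_\ell$ define a chain $\tilde{\mathbf k}$ that is tight at every level for the data $(\tilde z,T')$, where

$$\tilde k_i^\ell=\#\{\text{tight }t\in[T]:t\le k_i^\ell\},\qquad\tilde z_j=\#\{\text{tight }t\in[T]:t\le z_j\}.$$

If $k_i^\ell<0$, then every level in $(k_i^\ell,0]$ is non-tight. If $k_i^\ell>T$, then every level in $(T,k_i^\ell]$ is non-tight. So in all cases $|k_i^\ell-\tilde k_i^\ell|$ counts non-tight levels, and is at most $u$. The same holds for $z_j-\tilde z_j$ and $T-T'$.

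The original chain is determined by these $hL+1$ differences together with $\tilde{\mathbf k}$. The differences fix $(\tilde z,T')$, and part (a) then leaves $Q(\tilde z)$ choices for $\tilde{\mathbf k}$. Deleting levels cannot increase any gap $z_j-z_i$, so $Q(\tilde z)\le Q(z)$.

Hence at most $(2u+1)^{hL+1}Q(z)$ chains have exactly $u$ non-tight levels. By (E.2),

$$\sum_{\mathbf k}e^{-\mathcal E(\mathbf k)}\le Q(z)\,e^{-\mathcal E_*}\sum_{u\ge0}e^{-u}(2u+1)^{hL+1}\le Q(z)\,e^{-\mathcal E_*+O(hL\log(2hL))}.$$

This proves part (b). ∎

## F Proofs of the Statistical Guarantees

### F.1 Proof of Theorem 3

Completing the square and applying the Eckart–Young theorem gives

$$\hat{\mathcal L}-\mathcal L(\theta)=\frac n2\Big[\|W\hat\Sigma^{1/2}-\hat M\|_F^2-\sum_{j>h}\sigma_j(\hat M)^2\Big].$$

Change variables from $W_1$ to $W_1\hat\Sigma^{1/2}$. The transformed prior satisfies Assumption 2.1 with a fixed power of $\Lambda$. Let $F$ be the free energy under that prior. The log marginal likelihood is then $\hat{\mathcal L}-F(n,\hat M)$, so part (a) follows from Theorem 2.

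For part (b), the posterior expectation of $e^{(\hat{\mathcal L}-\mathcal L(\theta))/2}$ equals $e^{F(n,\hat M)-F(n/2,\hat M)}$. By Theorem 2 and (2.1), this is at most $e^{O(\Delta)}$. Markov's inequality completes the proof. ∎

### F.2 Proof of Theorem 4

Collect the $x_i$ and $\xi_i$ as the columns of $X$ and $\Xi$. The log-likelihood ratio of the truth against $W$ is

$$S(W):=\tfrac12\|(W-M)X\|_F^2-\langle\Xi,(W-M)X\rangle .$$

By the chain rule for relative entropy,

$$\sum_{i<n}\mathcal G_i=\mathbb E\Big[-\log\int e^{-S(W)}\varphi(\theta)\,d\theta\Big].$$

**Upper bound.** The map $S\mapsto-\log\int e^{-S}\varphi$ is concave, and $\mathbb E\,S(W)=\frac n2\|W-M\|_F^2$. Since $\operatorname{rank}M\le h$, Jensen's inequality bounds the sum by $F(n,M)\le\Phi(n,M)+O(\Delta)$.

**Lower bound.** Let $\Pi$ be the projection onto the row space of $X$, and let $n':=\sigma_{d_0}(X)^2/2$. Young's inequality gives

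$$S(W)\ge\tfrac14\|(W-M)X\|_F^2-\|\Xi\Pi\|_F^2\ge\tfrac{n'}2\|W-M\|_F^2-\|\Xi\Pi\|_F^2 .$$

Since $\mathbb E\|\Xi\Pi\|_F^2=d_0d_L$, the sum is at least $\mathbb E\,F(n',M)-d^2$.

We claim that, for every $n'>0$,

$$F(n',M)\ge\Phi(n,M)-O(\Delta)\big(1+(\log(n/n'))_+\big).$$

For $n'\ge n$, this follows from the monotonicity of $F$ and Theorem 2. For $d\le n'<n$, it follows from Theorem 2 and (2.1). For $n'<d$, use $F\ge0$, the bound $\Phi(d,M)=O(\Delta)$, and (2.1).

It remains to show that $\mathbb E(\log(n/n'))_+=O(1)$. A standard Gaussian matrix $G\in\mathbb R^{m\times n}$ with $m\ge2$ and $n-m\ge2$ satisfies

$$\mathbb E[1/\sigma_m(G)]\le\frac{e\sqrt n}{n-m}$$

(Halko et al., 2011, Proposition 10.2). Apply this with $m=\max\{d_0,2\}\le n/2$. If $d_0=1$, first append an independent row to $X$, which can only decrease its smallest singular value. We obtain $\mathbb E\sqrt{n/n'}=O(1)$, which gives the required bound. ∎
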